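\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{property}{Property}
\numberwithin{equation}{section}
\newcommand{\z}{\hat z}
\newcommand{\R}{\mathbb{R}}

\title{A Short Stability Proof for the PD Control\\ of a Knuckle Boom Crane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knuckle boom crane has six degrees of freedom and four actuators. For a
frictionless model with a rigid massless cable and a point payload, Ambrosino
and Garone showed that proportional-derivative (PD) control with gravity
compensation asymptotically stabilises every set point with positive cable
length and with boom and jib angles in $(-\pi/2,\pi/2)$. Their proof works
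through the six scalar equations of motion. In this paper we replace that
computation with a geometric observation. When the actuators are at rest, the
payload lies on a sphere and on a straight line, so it cannot move. The
resulting proof is self-contained and holds for all positive gains. It also
gives convergence of every motion along which the cable length stays positive
and the swing angles stay in $(-\pi/2,\pi/2)$, with no uniform margin required
in these inequalities.
\end{abstract}

\noindent\textbf{Keywords:} knuckle cranes; underactuated systems; PD control;
invariance principle.

\section{Introduction}

A crane must bring its load to a prescribed place and leave it there without
swinging. No motor acts on the swing angles, so the swing can be removed only
through the motion of the structure and of the winch. In this paper we consider
the knuckle boom crane, in which a slewing tower carries a boom, the boom
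carries a jib, and the load hangs from the tip of the jib on a cable of variable
length.

\medskip

Open loop and closed loop methods for cranes are surveyed by \citet{Ramli}.
Among the simplest closed loop schemes is PD control with gravity compensation,
whose analysis by an energy function goes back to \citet{TA} for fully actuated
manipulators. \citet{KLM} stabilised a nonlinear cable crane by PD feedback of
the winch positions and velocities alone, and \citet{Fang} studied PD and
energy-based laws for an overhead crane. For cranes, the energy balance of such
a controller shows only that the actuators come to rest. The main task is to
deduce that the load comes to rest too, after which the invariance principle of
\citet{LaSalle} gives convergence.

\medskip

For the knuckle crane, \citet{ADTG} analysed a model with air friction on the
swing angles. There the energy balance contains the swing velocities, so this
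task does not arise. The frictionless case is Theorem~4.1 of \citet{AG}, whose
proof is the only one known to us. It substitutes the rest conditions into each
of the six expanded equations of motion, recognises several of the resulting
trigonometric expressions as time derivatives, and eliminates the unknowns one
after another.

\medskip

We keep the model, the control law and the Lyapunov function of \citet{AG}. We
also keep their remark that a bounded quantity cannot have a nonzero constant
derivative. The difference is that we describe the payload by its Cartesian
position. This choice is familiar in crane control; see for instance
\citet{SE}, who use it for tracking with a cable of fixed length. This paper
contributes:
\begin{enumerate}
\item A four-sentence argument showing that the payload is at rest whenever the
actuators are, for any reference with boom and jib angles in $(-\pi/2,\pi/2)$.
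It uses no expanded equation of motion and no case distinction.
\item A complete proof of the stability theorem based on this argument. The
proof also covers motions that satisfy the standing strict inequalities on the
cable length and the swing angles but might approach their boundary.
\end{enumerate}

Section~2 writes the model in vector form, and Section~3 states the objective
and the assumptions. Section~4 contains the control law, the theorem and its
proof. Section~5 compares the proof with the original one. The Appendix matches
our notation with the expanded equations of \citet{AG}.

\section{Dynamic model}\label{sec:model}

The generalised coordinates are $q=[\alpha,\beta,\gamma,d,\theta_1,\theta_2]^T$:
the slew angle, the luff angles of the boom and of the jib, the cable length,
and the tangential and radial swing angles. We collect the angles of the arm in
$a=[\alpha,\beta,\gamma]^T$. The boom and the jib have lengths $l_B,l_J$ and
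masses $m_B,m_J$, the payload has mass $m$, and $I_{tot},I_B,I_J$ are the
moments of inertia of the tower, the boom and the jib. All these constants are
positive.

Write $S_\phi=\sin\phi$ and $C_\phi=\cos\phi$. Let $\z$ be the upward unit
vector, let $v_z=\z^Tv$, and let $R_\alpha$ be the rotation by $\alpha$ about
$\z$. The boom, the jib and the cable point along the unit vectors
\[
b_B=R_\alpha\begin{bmatrix}C_\beta\\0\\S_\beta\end{bmatrix},\qquad
b_J=R_\alpha\begin{bmatrix}C_\gamma\\0\\S_\gamma\end{bmatrix},\qquad
n=R_\alpha\begin{bmatrix}S_{\theta_2}\\S_{\theta_1}C_{\theta_2}\\
-C_{\theta_1}C_{\theta_2}\end{bmatrix}.
\]
The tip of the jib, its Jacobian and the position of the payload are
\[
r(a)=l_Bb_B+l_Jb_J,\qquad J(a)=\frac{\partial r}{\partial a},\qquad p=r+d\,n.
\]
The centres of mass of the links are $r_B=\frac12l_Bb_B$ and
$r_J=l_Bb_B+\frac12l_Jb_J$. The kinetic and potential energies, equations
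(2)--(3) of \citet{AG}, are
\begin{equation}\label{eq:TU}
T=\tfrac12\dot a^TM_0(a)\dot a+\tfrac12m|\dot p|^2,\qquad U=U_0(a)+mg\,p_z,
\end{equation}
where $U_0=g\,\z^T(m_Br_B+m_Jr_J)$ and the symmetric matrix $M_0$ is defined by
\[
\dot a^TM_0\dot a=m_B|\dot r_B|^2+m_J|\dot r_J|^2
+I_{tot}\dot\alpha^2+I_B\dot\beta^2+I_J\dot\gamma^2 .
\]
The crane obeys the Euler--Lagrange equations of $T-U$, with torques
$u_a=[u_1,u_2,u_3]^T$ acting on $a$ and a force $u_4$ acting on $d$.\footnote{In
the expanded form of these equations in \citet{AG}, two auxiliary constants are
printed with a spurious factor of $2$. See the Appendix.}

These equations may be written in any coordinates, and we choose $(a,p)$. The
map $q\mapsto(a,p)$ is a diffeomorphism from
$\{d>0,\ |\theta_1|,|\theta_2|<\pi/2\}$ onto $\{p_z<r_z(a)\}$, because
$\theta_1,\theta_2$ are longitude and latitude on the open lower hemisphere. In
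the new coordinates
\begin{equation}\label{eq:d}
d=|p-r(a)|,\qquad n=\frac{p-r(a)}{d},\qquad \dot d=n^T(\dot p-J\dot a).
\end{equation}
The virtual work of the inputs is therefore
$u_a^T\delta a+u_4n^T(\delta p-J\,\delta a)$, and the equations of motion are
\begin{equation}\label{eq:model}
M_0\ddot a+C_0\dot a+\nabla U_0=u_a-u_4J^Tn,\qquad m\ddot p=u_4n-mg\z .
\end{equation}
Here $C_0(a,\dot a)\dot a=\dot M_0\dot a-\frac12\nabla_a(\dot a^TM_0\dot a)$ is
the Coriolis term of the arm. We need only two facts about $M_0$, $C_0$ and $J$.

\begin{property}\label{p:1}
$M_0$ is uniformly positive definite, since
$M_0\succeq\operatorname{diag}(I_{tot},I_B,I_J)$. Moreover, by the definition of
$C_0$,
$\frac{d}{dt}\big(\frac12\dot a^TM_0\dot a\big)=\dot a^T(M_0\ddot a+C_0\dot a)$.
\end{property}

\begin{property}\label{p:2}
If $|\beta|,|\gamma|<\pi/2$, then $\operatorname{rank}J\ge2$. Indeed, its first
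two columns are the orthogonal nonzero vectors
$(l_BC_\beta+l_JC_\gamma)R_\alpha[0,1,0]^T$ and
$l_BR_\alpha[-S_\beta,0,C_\beta]^T$.
\end{property}

\section{Control objective}

Given references $a_d=[\alpha_d,\beta_d,\gamma_d]^T$ and $d_d$, the aim is to
obtain
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}q(t)=q_d:=[\alpha_d,\beta_d,\gamma_d,d_d,0,0]^T,\qquad
\lim_{t\to\infty}\dot q(t)=0.
\end{equation}
The operating conditions are those of \citet{AG}.

\begin{assumption}\label{a:1}
The swing angles satisfy $|\theta_1|,|\theta_2|<\pi/2$.
\end{assumption}
\begin{assumption}\label{a:2}
The cable length satisfies $d>0$.
\end{assumption}
\begin{assumption}\label{a:3}
The luff angles satisfy $|\beta|,|\gamma|<\pi/2$.
\end{assumption}

We use the state $x=(a,p,\dot a,\dot p)\in\R^{12}$. By the change of coordinates
above, \eqref{eq:goal} is equivalent to $x(t)\to x_d$, where
$x_d=(a_d,\ r(a_d)-d_d\z,\ 0,\ 0)$, and stability means the same in both sets of
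coordinates.

\section{Control design and stability analysis}

Let $e=a_d-a$ and $e_d=d_d-d$. The control law (22)--(25) of \citet{AG} is
\begin{equation}\label{eq:u}
u_a=K_pe-K_d\dot a+\nabla U_0+mgJ^T\z,\qquad u_4=k_{pd}e_d-k_{dd}\dot d-mg,
\end{equation}
where $K_p,K_d$ are diagonal matrices with positive diagonal entries and
$k_{pd},k_{dd}>0$. Substituting it in \eqref{eq:model} gives the closed loop
\begin{align}
M_0\ddot a+C_0\dot a+mJ^T\ddot p&=K_pe-K_d\dot a,\label{eq:arm}\\
m\ddot p&=u_4n-mg\z.\label{eq:load}
\end{align}
In view of \eqref{eq:d}, this is a smooth autonomous system on the whole open
set $D=\{x:d>0\}$, and $x_d$ is an equilibrium.

The Lyapunov function of \citet{AG} is
\begin{equation}\label{eq:V}
V=T+mg\,(d+p_z-r_z)+\tfrac12e^TK_pe+\tfrac12k_{pd}e_d^2 .
\end{equation}
Its second term equals $mgd(1+n_z)\ge0$. By Property~\ref{p:1}, $V$ is
continuous and nonnegative on $\R^{12}$, vanishes only at $x_d$, and has compact
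sublevel sets. Along solutions,
\begin{align}
\dot V&=\dot a^T\big(K_pe-K_d\dot a-mJ^T\ddot p\big)+m\ddot p^T\dot p
+mg\dot d+mg\z^T(\dot p-J\dot a)-e^TK_p\dot a-k_{pd}e_d\dot d\notag\\
&=-\dot a^TK_d\dot a+(m\ddot p+mg\z)^T(\dot p-J\dot a)+(mg-k_{pd}e_d)\dot d
\notag\\
&=-\dot a^TK_d\dot a-k_{dd}\dot d^{\,2},\label{eq:Vdot}
\end{align}
because the middle term of the second line is $u_4\dot d$ by \eqref{eq:load} and
\eqref{eq:d}.

\begin{theorem}\label{thm}
Consider the crane \eqref{eq:model} under the control law \eqref{eq:u}, with any
positive gains and any reference such that $d_d>0$ and
$|\beta_d|,|\gamma_d|<\pi/2$.
\begin{enumerate}
\item[(i)] The equilibrium $(q_d,0)$ is asymptotically stable. Motions that
start close enough to it satisfy Assumptions \ref{a:1}--\ref{a:3} for all
$t\ge0$.
\item[(ii)] Every motion that satisfies Assumptions \ref{a:1} and \ref{a:2} for
all $t\ge0$ achieves \eqref{eq:goal}.
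\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: stability.} The compact sets $\{V\le\varepsilon\}$ are
neighbourhoods of $x_d$ that shrink to $x_d$ as $\varepsilon\downarrow0$. For
small $\varepsilon$ they lie in the open region where Assumptions
\ref{a:1}--\ref{a:3} hold, and by \eqref{eq:Vdot} they are forward invariant.
Hence $x_d$ is stable, and nearby motions exist and satisfy the assumptions for
all $t\ge0$. It remains to prove (ii).

\medskip
\emph{Step 2: if $a$ and $d$ are constant along a solution of
\eqref{eq:arm}--\eqref{eq:load} on $[0,\infty)$, then $a=a_d$ and $p$ is
constant.} The payload stays on the fixed sphere $|p-r|=d$, and \eqref{eq:arm}
reduces to
\[
m\,\frac{d^2}{dt^2}\big(J^Tp\big)=K_pe,\qquad\text{with $J$ and $e$ constant.}
\]
So $J^Tp$ is a bounded polynomial in $t$, which forces it to be constant and
gives $e=0$. Since $\operatorname{rank}J(a_d)\ge2$ by Property~\ref{p:2}, the
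payload also stays on a fixed line. A line meets a sphere in at most two points,
so the continuous function $p$ is constant.

\medskip
Now let $x(t)$ be a motion as in (ii). It is bounded by \eqref{eq:Vdot}, and
Assumption~\ref{a:1} gives $0<-n_z\le1$ along it.

\medskip
\emph{Step 3: $d(t)$ does not tend to $0$.} Otherwise there is a constant
$c\in(0,mg]$ such that $k_{pd}e_d\ge c$ for all large $t$. Then
$-u_4\le mg-c+k_{dd}|\dot d|$. The right side is nonnegative, so it also bounds
$u_4n_z=(-u_4)(-n_z)$. By \eqref{eq:load} and \eqref{eq:Vdot},
\[
m\ddot p_z\le-c+k_{dd}|\dot d|\le-\frac c2+\frac{k_{dd}^2\dot d^{\,2}}{2c}
\le-\frac c2-\frac{k_{dd}}{2c}\dot V .
\]
Thus the bounded quantity $m\dot p_z+k_{dd}V/(2c)$ tends to $-\infty$, a
contradiction.

\medskip
\emph{Step 4: convergence.} This is LaSalle's argument. By Step 3 there are
times $t_k\to\infty$ such that $x(t_k)$ converges to a point $x^*\in D$, at
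which $n_z\le0$. Let $y(t)$ be the solution with $y(0)=x^*$. By continuous
dependence on initial data, $x(t_k+t)\to y(t)$ wherever $y$ is defined. Since
$V$ has a limit along $x$, it is constant along $y$. By \eqref{eq:Vdot}, $a$ and
$d$ are constant along $y$. In particular $y$ stays in a compact subset of $D$
and exists for all $t\ge0$.

By Step 2, along $y$ we have $a=a_d$ and $\dot p=0$, so \eqref{eq:load} gives
$u_4n=mg\z$. As $n$ is a unit vector with $n_z\le0$, it follows that $n=-\z$ and
$u_4=-mg$. Then $e_d=0$ by \eqref{eq:u}, and therefore $x^*=x_d$. Finally,
$x(t_k)\to x_d$ and the stability of $x_d$ imply $x(t)\to x_d$.
\end{proof}

\section{Comparison analysis}

Theorem~\ref{thm} contains Theorem~4.1 of \citet{AG}, whether that statement is
read as local asymptotic stability or as convergence of all motions that obey
Assumptions \ref{a:1}--\ref{a:3}. Assumption~\ref{a:3} turns out to be needed
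only at the reference.

\medskip

The original analysis of the invariant set occupies equations (29)--(54) of that
paper. It treats the slew, boom and jib equations separately, combines the slew
equation with the hoist and swing equations to obtain $\theta_1=0$, and
integrates the boom equation twice more to reach $\theta_2=0$. Here the same
conclusions follow from Step 2 and the force balance $u_4n=mg\z$. The
$6\times6$ inertia and Coriolis matrices are never formed.

\medskip

Step 3 has no counterpart in the original proof, which considers only invariant
sets inside the region where Assumptions \ref{a:1}--\ref{a:2} hold. That region
is open, so a motion could in principle approach its boundary. The Cartesian
coordinates remove the singularity at $|\theta_2|=\pi/2$, and Step 3 deals with
$d=0$. For part (i) alone Step 3 can be omitted, since $d$ is bounded away from
$0$ on a small sublevel set of $V$.

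\medskip

Linearisation cannot replace Step 2. At the admissible reference
$\beta_d=\gamma_d=0$, the radial direction $v=R_{\alpha_d}[1,0,0]^T$ satisfies
$J^Tv=0$. The linearised closed loop then has the undamped solution
$\delta a=0$, $\delta p=v\cos(t\sqrt{g/d_d})$. In this configuration the line of
Step 2 is tangent to the sphere, and the argument applies unchanged.

\section{Conclusion}

This paper gave a short proof that PD control with gravity compensation
asymptotically stabilises the frictionless knuckle crane at every reference with
$d_d>0$ and $|\beta_d|,|\gamma_d|<\pi/2$. The energy balance brings the
actuators to rest. The stationary winch then confines the payload to a sphere,
the stationary arm confines it to a line, and the two constraints leave no room
for oscillation.

\appendix
\section{Relation with the expanded equations}

Equation numbers without a section prefix refer to arXiv:2103.16207. This
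appendix is not used in the proof.

The three squares multiplying $m/2$ in equation (2) there are the squares of the
components of $\dot p$, and the remaining terms form
$\frac12\dot a^TM_0\dot a$. The compensation term in \eqref{eq:u} is
\[
\nabla(U_0+mg\,r_z)=\big[\,0,\ \ gl_BC_\beta(m+\tfrac12m_B+m_J),\ \
gl_JC_\gamma(m+\tfrac12m_J)\,\big]^T,
\]
as in (22)--(24). Since $n_z=-C_{\theta_1}C_{\theta_2}$, the function
\eqref{eq:V} is their (19).

Put $w=d\,n$. In the expanded equations (5)--(10), the terms containing the
constants $A_4$ and $A_5$ are those produced by the cross term
$m\,\dot r^T\dot w$ of $T$. For example, the coefficient of $\dot\beta\dot d$ in
$T$ is
\[
m\,n^T\frac{\partial r}{\partial\beta}
=-ml_B\,(S_\beta S_{\theta_2}+C_\beta C_{\theta_1}C_{\theta_2}),
\]
and the corresponding inertia entry in \citet{AG} is
$-A_4(S_\beta S_{\theta_2}+C_\beta C_{\theta_1}C_{\theta_2})$. Their Lagrangian
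thus requires $A_4=ml_B$ and, in the same way, $A_5=ml_J$. The printed values
are twice these. We regard this as a misprint and follow the Lagrangian, from
which the model is derived.

Taking the printed values literally doubles the cross term, and the energies
become
\[
\tfrac12\dot a^T(M_0-3mJ^TJ)\dot a+\tfrac12m|2\dot r+\dot w|^2,\qquad
(U_0-mg\,r_z)+mg\,(2r+w)_z .
\]
These again have the form \eqref{eq:TU}, with $r$, $M_0$, $U_0$ replaced by
$2r$, $M_0-3mJ^TJ$, $U_0-mg\,r_z$, and the control law is unchanged. The proof
of Theorem~\ref{thm} therefore applies to that system as well, provided its
inertia is positive, in the sense that $M_0-3mJ^TJ$ is positive definite for all
$a$.

\end{document}
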